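# Exponential lower bounds for semidefinite formulations of constrained minimum spanning trees with asymmetric links

Claude

*Autonomous unpublished manuscript*

**Abstract** The constrained minimum spanning tree (CMST) problem asks for a lightest spanning tree whose length respects a given bound. Yao and Guo presented exact algorithms for edge lengths in $\{0,1\}$ and in $\{0,1,2\}$, and both cases have linear formulations of polynomial size. We show that small formulations cease to exist once the tree is oriented away from a root and either the weight or the length of an edge may depend on its direction. For each of these two settings we construct simple $n$-vertex graphs of maximum degree three on which every exact linear or semidefinite formulation has size $2^{\Omega(n)}$, even when all lengths and weights are 0 or 1. This is optimal up to the constant in the exponent, and it persists for every fixed additive error below $1/2$. The bound concerns formulations whose constraints do not depend on the weights. It is not a bound on running time, as the instances are solvable in polynomial time.

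**Keywords** Constrained minimum spanning tree · Exact arborescence · Semidefinite extension complexity

## 1 Introduction

A broadcast leaves its source along a spanning tree and crosses each link of that tree in one direction. The CMST problem models the resources used on a link by a weight and its delay by a length, and assumes that neither depends on the direction. In many networks the two directions of a link differ. It is therefore natural to ask how much of the structure of CMST with short edges survives in the following model.

**Definition 1** (*CMST with asymmetric links*) Let $G=(V,E)$ be a connected graph, possibly with parallel edges, and let $r\in V$ be its root. Each edge gives two opposite arcs, and each arc has a nonnegative integer weight $w$ and length $l$. A spanning tree $T$ is identified with its set of arcs directed away from $r$. Given an integer $L$, we call $T$ *feasible* if $l(T)\le L$, and write $\mathrm{OPT}(w)$ for the least weight of a feasible tree. A function on the arcs is *symmetric* if it agrees on the two arcs of every edge.

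The usual CMST problem is the case in which both $w$ and $l$ are symmetric. We measure structure by the size of a convex program for the problem, in the model of Braun et al. (2015).

**Definition 2** (*Formulation*) Fix $G,r,l,L$ and a class of weight functions. A *formulation of size $s$* consists of:

- the set $\mathcal S$ of all positive semidefinite (PSD) $s\times s$ matrices in some affine subspace;
- a matrix $X_T\in\mathcal S$ for each feasible tree $T$;
- for each $w$ in the class, an affine function $\hat w$ with $\hat w(X_T)=w(T)$ for all feasible $T$.

Its *error* is the supremum of $\mathrm{OPT}(w)-\inf_{\mathcal S}\hat w$ over the class.

Every semidefinite extended formulation of the convex hull of the feasible trees is a formulation with error 0. Linear programs correspond to diagonal matrices.

### 1.1 Related works

Aggarwal et al. (1982) showed that CMST is weakly NP-hard, and approximation schemes were given by Ravi and Goemans (1996) and by Hassin and Levin (2004). Lengths 0 and 1 lead to the two-colour matroid problem of Gabow and Tarjan (1984). Yao and Guo (2020) treat lengths in $\{0,1\}$ by edge replacements of best length-to-weight ratio. For lengths in $\{0,1,2\}$ they add a final step of up to two replacements, because one replacement may then jump over the bound. Eisenbrand et al. (2024) proved proximity bounds for matroid bases of prescribed length. With asymmetric links the trees become arborescences, and instances with 0/1 data are solvable in polynomial time by the determinant method of Barahona and Pulleyblank (1987).

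Lower bounds for formulations go back to Yannakakis (1991) and Fiorini et al. (2015). Rothvoss (2017) proved an exponential bound for linear formulations of matching, and Braun and Pokutta (2015) extended it to small errors. The closest result for a side constraint is that of Jia et al. (2023): perfect matchings with a prescribed number of red edges, in a complete bipartite multigraph on $2n$ vertices, need linear programs of size $2^{\Omega(n)}$. Göös et al. (2018) used parity equations on expanders to obtain the linear programming bound $2^{\Omega(n/\log n)}$ for independent set polytopes.

For semidefinite programs, Lee et al. (2015) proved superpolynomial bounds by approximating a small factorization with a low-degree sum of squares. We follow that plan. Exponential bounds were announced recently, for perfect matching by OpenAI (2026) and in the preprint arXiv:2612.35578. These announcements prompted the semidefinite form of our theorem. We use no result from them and have not compared proofs, so we claim no priority for the general matrix tools in Lemmas 4 and 5. We know of no published superpolynomial bound for arborescences with 0/1 lengths, and of no reduction to them from matching.

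### 1.2 Our results

Our results are the following.

1. With symmetric 0/1 lengths and asymmetric 0/1 weights, there are graphs with $O(m)$ edges on which every formulation of fixed error below $1/2$ has size $2^{\Omega(m)}$ (Theorem 1). For these graphs, the polytope of arborescences of a prescribed length has semidefinite extension complexity exponential in the number of *arcs* (Corollary 1).
2. The same bound on formulations holds with symmetric 0/1 weights and asymmetric 0/1 lengths. In both settings the graph can be taken simple and of maximum degree three, and the optimal size is then $2^{\Theta(n)}$ (Theorem 2).

In contrast, polynomial size suffices when both functions are symmetric and the lengths are bounded by a constant (Proposition 1). So neither symmetry assumption can be dropped, even for lengths 0 and 1.

### 1.3 Organization

Section 2 compares the symmetric and asymmetric cases and introduces reversible pairs. Section 3 proves the bound for asymmetric weights. Section 4 extends it to asymmetric lengths and to degree three, and Sect. 5 concludes.

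## 2 Reversible pairs

We first record a standard consequence of matroid intersection.

**Proposition 1** *Fix $\Delta\ge1$. For symmetric weights and symmetric lengths in $\{0,\dots,\Delta\}$, there is a linear formulation with error 0 and size $O(|E||V|^{\Delta})$.*

*Proof* Choose integers $0\le k_2,\dots,k_\Delta<|V|$ with $k_1:=L-\sum_{i\ge2}ik_i\ge0$. The trees with at most $k_i$ edges of length $i$ for every $i\ge1$ are feasible, and each feasible tree arises from some choice. Their convex hull is the spanning tree polytope cut by these $\Delta$ inequalities (Edmonds 1970). It has an extended formulation of size $O(|E||V|)$ (Martin 1991). Taking the convex hull of at most $|V|^{\Delta-1}$ such polytopes adds their sizes, up to a constant factor (Balas 1998). □

With asymmetric links, one replacement can reverse a whole path. This already defeats a final step with boundedly many replacements.

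**Example 1** Take a cycle with $2k+1$ edges through $r$, with length 1 clockwise and 0 counterclockwise. Its last clockwise edge has weight $3k$ and the others have weight 0. Join each of $k$ further vertices to $r$ by two edges, with $(l,w)=(1,0)$ and $(0,2)$. Let $L=2k$. The lightest tree has length $3k$. The replacement of best ratio reverses the cycle and gives a feasible tree of weight $3k$. The unique optimum instead replaces all $k$ pendant edges and has weight $2k$. It is at least $k$ replacements away from both trees.

Our lower bound only needs reversals of single edges. Let $U$ be a set of non-root vertices, called *sites*. For a 0/1 vector $y$, let $|y|$ be its number of ones.

**Definition 3** A *row* on $U$ is a pair $\alpha=(y,F)$, where $y\in\{0,1\}^U$ and $F$ is a set of disjoint pairs $\{u,v\}$ with $y_u\ne y_v$. A *column* is a pair $\beta=(z,D)$, where $z\in\{0,1\}^U$ and $D$ is a set of disjoint ordered pairs $(u,v)$ of distinct sites with $z_u=z_v$. A row or column is *plain* if it has no pairs.

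Given $\alpha$ and $\beta$, put $f_v=1$ if some $u$ has $(u,v)\in D$ and $\{u,v\}\in F$, and put $f_v=0$ otherwise. A site $v$ is a *defect* if $y_v+z_v+f_v$ is odd, and $d(\alpha,\beta)$ is the number of defects. We call $(\alpha,\beta)$ *clean* if every pair of $F$ occurs in $D$ in some order and no pair of $D$ contains a defect. We call it *tight* if it is clean and has no defects.

Rows or columns on disjoint sets of sites can be combined by union. A union of clean pairs is clean, and the numbers of defects add.

Let $H$ be a simple graph on $U$. To form $G(H)$, join $r$ to every site, and then replace every edge by two parallel edges with symmetric lengths 0 and 1. A column $\beta$ whose pairs are edges of $H$ defines a spanning tree $T_\beta$. In this tree, site $v$ is entered by an arc of length $z_v$, which comes from $u$ if $(u,v)\in D$ and from $r$ if there is no such $u$. Thus $l(T_\beta)=|z|$.

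A row $\alpha$ defines 0/1 weights. Put $f(a)=1$ if the ends of the arc $a$ form a pair of $F$, and $f(a)=0$ otherwise. Arcs entering $r$ get weight 0. For an arc $a$ entering a site $v$, put
$$w_\alpha(a)=1-\Big\lfloor \frac{y_v+l(a)+f(a)}2\Big\rfloor .$$
Finally, put $\Lambda_\alpha=|U|-(|y|+|F|+L)/2$.

**Lemma 1** *Suppose that $L\le|U|$ and that $|y|+|F|+L$ is odd. Then:*

1. *$w_\alpha(T)\ge\Lambda_\alpha+\frac12$ for every feasible tree $T$;*
2. *$2(w_\alpha(T_\beta)-\Lambda_\alpha)=d(\alpha,\beta)$ if $(\alpha,\beta)$ is clean and $|z|=L$;*
3. *$2(w_\alpha(T)-\Lambda_\alpha)\le3|U|$ for every spanning tree $T$.*

*Proof* Let $d(T)$ count the sites $v$ whose entering arc $a$ has $y_v+l(a)+f(a)$ odd. Summing over the sites gives
$$2(w_\alpha(T)-\Lambda_\alpha)=(L-l(T))+(|F|-f(T))+d(T).\tag{1}$$
A tree has at most one edge between any two vertices, so $f(T)\le|F|$. Hence (1) is nonnegative for feasible $T$. Its left side is an odd integer, which proves the first claim. In the second claim, the first two terms on the right vanish and $d(T_\beta)=d(\alpha,\beta)$. The third claim follows from $w_\alpha(T)\le|U|$. □

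A pair $\{u,v\}\in F$ with $y_u=0$ and $y_v=1$ is *reversible*. It is tight both with $z_u=z_v=0$ in the order $(u,v)$ and with $z_u=z_v=1$ in the order $(v,u)$. Reversing it changes the length by 2. The next lemma uses this to connect all plain rows and columns of one parity.

**Lemma 2** *There are distributions $\mu_0,\mu_1$ on tight pairs on three sites, and a constant $0<\rho<1$, such that the following hold under $\mu_j$.*

1. *Every row has $|y|+|F|\equiv j$ and every column has $|z|\equiv j \pmod 2$. Each of the four plain rows and four plain columns of this parity has probability at least $1/16$.*
2. *If $g$ is a mean-zero function of one component, then its conditional expectation given the other component has $L^2$-norm at most $\rho\|g\|_2$.*

*Proof* For each of the three choices of sites $u<v$, consider the sequence
$$(0,\emptyset),\ \ (0,\{(u,v)\}),\ \ (\mathbf 1_v,\{\{u,v\}\}),\ \ (\mathbf 1_{uv},\{(v,u)\}),\ \ (\mathbf 1_{uv},\emptyset),\ \ (\mathbf 1_{uv},\emptyset).$$
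Here $\mathbf 1_v$ and $\mathbf 1_{uv}$ are indicator vectors, and the terms are alternately rows and columns, starting with a row. Consecutive terms form tight pairs. Add the pair consisting of the plain zero row and the plain zero column, and let $\mu_0$ be uniform on these 16 pairs. Obtain $\mu_1$ by complementing all bits of $y$ and $z$, which preserves tightness. The first claim follows.

The 16 pairs are the edges of a connected bipartite graph. If conditional expectation preserves the norm of $g$, then $g$ is constant on the neighbourhood of every vertex of the other side, so $g$ is constant. Compactness of the unit sphere of mean-zero functions now gives $\rho<1$. □

## 3 A lower bound for CMST with edges of length 0 and 1

The idea is to place an unsatisfiable system of parity equations on the sites, and to hide the three sites of each equation among many decoys drawn from Lemma 2. A small formulation can then depend only weakly on each hidden triple. This would yield a low-degree proof that the system is unsatisfiable, and no such proof exists.

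### 3.1 Our construction

Put $\kappa=2^{450}$, and fix an odd integer $b$ so large that
$$\lambda:=\frac{4}{\sqrt{b(1-\rho^2)}}\le\frac1{7\kappa^2}.$$
These are absolute constants, and we make no attempt to optimize them.

For every $m\ge2$ there is a 3-regular bipartite multigraph $\Gamma$, with sides $W_1,W_2$ of size $m$, whose second largest eigenvalue is at most $2\sqrt2$ (Marcus et al. 2018). Put $W=W_1\cup W_2$, and write $\partial X$ for the set of edges leaving $X\subseteq W$. The standard spectral bound on cuts gives
$$|\partial X|\ge\frac{3-2\sqrt2}{2}|X|\ge\frac{|X|}{12}\qquad\text{whenever }|X|\le m.\tag{2}$$

For each edge $e$ of $\Gamma$, create the set of $2b-1$ sites
$$S_e=\{e\}\cup\{(e,v,k): v\text{ is an end of }e,\ 2\le k\le b\},$$
and let $U_0=\bigcup_eS_e$. Each $v\in W$ has $b$ *cells* of three sites:
$$C_{v,1}=\partial v,\qquad C_{v,k}=\{(e,v,k):e\in\partial v\}\quad(2\le k\le b).$$
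A fixed order of $\partial v$ orders all of these cells. The cells with $k\ge2$ are the *decoys*.

In the graph $H$, join every site of $S_e$ to every site of $S_{e'}$ whenever $e\ne e'$ share an end. Then add $|U_0|$ disjoint edges on new sites, called *padding pairs*. Let $U$ be the set of all sites, so that $|U|=3|U_0|=9m(2b-1)$, and put $L=2|U_0|$. Since $H$ has bounded degree, $G(H)$ has $\Theta(m)$ vertices and edges.

**Theorem 1** *Let $0<\delta\le\frac12$. If a formulation of size $s$ for $G(H)$ and $L$ has error at most $\frac12-\delta$ over all 0/1 arc weights, then*
$$(s+1)^2\ge\frac{\delta\,2^m}{5|U|}.$$

The proof is given in Sect. 3.3, after four lemmas.

### 3.2 Hiding a cell among decoys

Consider $b$ cells, each with the same distribution $\mu_j$. Declare one component, row or column, to be *hidden* and the other to be *shown*. Let $\Omega$ be the support of the hidden component with its marginal distribution, and label its four plain elements $0,1,2,3$.

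A random *hint* $h$ consists of a uniform index $t\in\{1,\dots,b\}$ and, for each other cell, an independent sample of the shown component. For a function $g$ on $\Omega^b$ and $a\in\Omega$, let $M_{h,a}g$ be the expectation of $g$ when:

- coordinate $t$ equals $a$;
- every other coordinate is drawn independently from $\mu_j$, conditioned on its shown component.

For a random vector $g$, write $\|g\|_2=(\mathbb E\|g\|^2)^{1/2}$. For matrices, $\|\cdot\|$ is the Frobenius norm.

**Lemma 3** *Let $g$ map $\Omega^b$ to a Euclidean space, and let $a,a'$ be plain. With expectation over $h$ on the left,*
$$\|M_{h,a}g\|_2\le(1+\lambda)\|g\|_2,\qquad \|M_{h,a}g-M_{h,a'}g\|_2\le2\lambda\|g\|_2 .$$

*Proof* Let $Q$ be conditional expectation given the shown component of one cell. Choose an orthonormal basis $\psi_0=1,\psi_1,\dots$ of $L^2(\Omega)$ consisting of eigenvectors of $Q^*Q$. The functions $Q\psi_i$ are pairwise orthogonal, and $\|Q\psi_i\|_2\le\rho$ for $i\ne0$ by Lemma 2.

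Expand $g=\sum_J\hat g_J\,\psi_{J_1}\otimes\cdots\otimes\psi_{J_b}$, and let $|J|$ count the nonzero entries of $J$. Let $M_hg$ be the mean of $M_{h,x}g$ over $x\in\Omega$. Orthogonality, applied for each $t$, gives
$$\mathbb E_{h,x}\|M_{h,x}g-M_hg\|^2\le\frac1b\sum_{J\ne0}|J|\rho^{2(|J|-1)}\|\hat g_J\|^2\le\frac{\|g\|_2^2}{b(1-\rho^2)} .$$
The last step uses $k\rho^{2(k-1)}\le\sum_{0\le i<k}\rho^{2i}$. A plain element has probability at least $1/16$, so $\|M_{h,a}g-M_hg\|_2\le\lambda\|g\|_2$. Jensen's inequality gives $\|M_hg\|_2\le\|g\|_2$. Both claims follow by the triangle inequality. □

Define
$$\xi_0=(1,0,0,0)^{\top},\quad\xi_1=(1,\kappa^{-1},0,0)^{\top},\quad\xi_2=(1,0,\kappa^{-1},0)^{\top},\quad\xi_3=(1,0,0,\kappa^{-1})^{\top}.$$

**Lemma 4** *For PSD matrices $A_0,\dots,A_3$ of equal order, there is a PSD matrix $P$ such that $(\xi_a\otimes I)^{\top}P(\xi_a\otimes I)=A_a$ for all $a$, and*
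$$\|P\|\le\|A_0\|+\kappa^2\sum_{a=1}^3\|A_a-A_0\|.$$

*Proof* We use the known inequality $\|(X-Y)^2\|\le\|X^2-Y^2\|$ for PSD matrices $X,Y$ (see Ando 1988). To verify it, let $x$ be a unit eigenvector of $X-Y$ with eigenvalue $\nu$. Then
$$|x^{\top}(X^2-Y^2)x|=|\nu|\,x^{\top}(X+Y)x\ge\nu^2 .$$
Square this and sum over an orthonormal eigenbasis.

Now put $R_a=A_a^{1/2}$ and
$$R=[\,R_0,\ \kappa(R_1-R_0),\ \kappa(R_2-R_0),\ \kappa(R_3-R_0)\,],\qquad P=R^{\top}R.$$
Then $R(\xi_a\otimes I)=R_a$, which gives the identities. Moreover
$$\|P\|=\|RR^{\top}\|=\Big\|A_0+\kappa^2\sum_{a=1}^3(R_a-R_0)^2\Big\|,$$
and the inequality above gives the bound. □

For $\mathbf a\in\{0,1,2,3\}^m$, put $\Xi_{\mathbf a}=\xi_{a_m}\otimes\cdots\otimes\xi_{a_1}\otimes I$. For a matrix function $\bar A$ on $\{0,1,2,3\}^m$, define
$$N(\bar A)=\min\{\|P\|: P\text{ is PSD and }\Xi_{\mathbf a}^{\top}P\,\Xi_{\mathbf a}=\bar A(\mathbf a)\text{ for all }\mathbf a\},$$
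with value $\infty$ if no such $P$ exists.

**Lemma 5** *Take $m$ blocks of $b$ cells as above, with hidden spaces $\Omega_1,\dots,\Omega_m$ and independent hints $h_1,\dots,h_m$. Let $A$ be a PSD-valued function on $\prod_i\Omega_i^b$, and put*
$$\bar A(\mathbf a)=M_{h_m,a_m}\cdots M_{h_1,a_1}A,$$
*where the $i$th operator acts on block $i$. Then $\mathbb E\,N(\bar A)^2\le4^m\max\|A\|^2$.*

*Proof* Put $P_0=A$. We define a PSD-valued function $P_i$ of the hints $h_1,\dots,h_i$ and the hidden values in blocks $i+1,\dots,m$. For each value of these arguments, obtain $P_i$ by applying Lemma 4 to the four matrices $M_{h_i,a}P_{i-1}$. Thus
$$(\xi_a\otimes I)^{\top}P_i(\xi_a\otimes I)=M_{h_i,a}P_{i-1}.\tag{3}$$
Apply Lemma 3 to block $i$ with all other arguments fixed, and then average over those arguments. Together with Lemma 4 this yields
$$\|P_i\|_2\le(1+\lambda+6\kappa^2\lambda)\|P_{i-1}\|_2\le2\|P_{i-1}\|_2 .$$
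The averaging operators commute with multiplication by constant matrices. Hence (3) gives $\Xi_{\mathbf a}^{\top}P_m\Xi_{\mathbf a}=\bar A(\mathbf a)$, and so $N(\bar A)\le\|P_m\|$. □

We now introduce the parity equations. Let $\sigma:W\to\{0,1\}$ equal 1 at one vertex $v_0\in W_1$ and 0 elsewhere. Let $Z$ be the set of pairs $(y,z)$ of 0/1 vectors on $E(\Gamma)$ such that
$$y(\partial v)\equiv\sigma(v)\ \ (v\in W_1),\qquad z(\partial v)\equiv\sigma(v)\ \ (v\in W_2)\pmod 2 .$$
The set $Z$ is a product of $2m$ four-element sets, one for each vertex. Call a function on $Z$ *low* if it is a sum of functions that each depend on at most $m/50$ of these factors. Let $d(y,z)$ be the Hamming distance, which is odd throughout $Z$.

The next lemma is the construction of Grigoriev (2001), in the form that we need.

**Lemma 6** *There is a linear functional $\tilde{\mathbb E}$ on the real functions on $Z$ such that:*

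- *$\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\,d=0$;*
- *$\tilde{\mathbb E}p^2\ge0$ for every low $p$;*
- *$|\tilde{\mathbb E}g|\le4^m\max|g|$ for every $g$.*

*Proof* Call a pair $(I,J)$ of edge sets *reduced* if $I$ has at most one edge at each vertex of $W_1$, and $J$ has at most one edge at each vertex of $W_2$. The $16^m$ functions $\chi_{I,J}=(-1)^{y(I)+z(J)}$ with $(I,J)$ reduced form an orthonormal basis for the uniform measure on $Z$. Every low function is a combination of those with $|I|+|J|\le m/50$.

Define $\tilde{\mathbb E}\chi_{I,J}=(-1)^{\sigma(X)}$ if $I\triangle J=\partial X$ for some $X$ with $|X|<m$, and define it to be 0 otherwise. Such an $X$ is unique, since $\Gamma$ is connected by (2). The bound on $|\tilde{\mathbb E}g|$ follows from the Cauchy–Schwarz inequality. Also $\tilde{\mathbb E}1=\tilde{\mathbb E}\chi_{\{e\},\{e\}}=1$. Since $d=\sum_e(1-\chi_{\{e\},\{e\}})/2$, we get $\tilde{\mathbb E}\,d=0$.

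Call two edge sets of size at most $m/50$ equivalent if their symmetric difference has the form $\partial X$. Choose a representative in each class. If $K$ has representative $K_0$, then by (2) we can write $K\triangle K_0=\partial X_K$ with $|X_K|\le24m/50$.

Take reduced pairs $(I,J)$ and $(I',J')$, each of total size at most $m/50$, and put $K=I\triangle J$ and $K'=I'\triangle J'$. Let $Y$ consist of the vertices of $W_1$ that meet two edges of $I\triangle I'$ and the vertices of $W_2$ that meet two edges of $J\triangle J'$. Then $|Y|\le m/50$. The equations at $Y$ give
$$\chi_{I,J}\chi_{I',J'}=(-1)^{\sigma(Y)}\chi_{I'',J''},$$
where $(I'',J'')$ is reduced and $I''\triangle J''=K\triangle K'\triangle\partial Y$.

If $K$ and $K'$ are not equivalent, $\tilde{\mathbb E}$ vanishes on this product. Otherwise $I''\triangle J''$ is the cut of $X_K\triangle X_{K'}\triangle Y$, a set of at most $49m/50$ vertices. The value is then $(-1)^{\sigma(X_K)}(-1)^{\sigma(X_{K'})}$. Hence $\tilde{\mathbb E}p^2$ is a sum of squares, one for each class. □

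### 3.3 Proof of Theorem 1

Let $\mathcal R$ be the set of rows on $U_0$ with $|y|+|F|$ odd. Let $\mathcal C$ be the set of columns on $U_0$ with $|z|$ even whose pairs are edges of $H$. Both sets are invariant under the group $\Pi$ of permutations of $U_0$ that map every $S_e$ to itself.

**Step 1: a bounded factorization.** Extend $\alpha\in\mathcal R$ to a row $\alpha^+$ on $U$ by adding every padding pair to $F$, with fixed bits 0 and 1. Extend $\beta\in\mathcal C$ to $\beta^+$ by putting $|U_0|-|z|/2$ padding pairs in their tight state of length 2, and the others in their tight state of length 0. Then $l(T_{\beta^+})=L$, and Lemma 1 applies to $\alpha^+$. Padding preserves cleanness and the number of defects.

By Lemma 1(1) and the assumed error, the affine function
$$g_\alpha=2(\hat w_{\alpha^+}-\Lambda_{\alpha^+}-\delta)$$
is nonnegative on $\mathcal S$. We now use the usual factorization argument (Gouveia et al. 2013; Fiorini et al. 2015). By restricting to the range of a matrix of maximum rank in $\mathcal S$, we may assume that $\mathcal S$ contains a positive definite matrix. Strong duality then gives $g_\alpha(X)=\operatorname{Tr}(Y_\alpha X)+\gamma_\alpha$ on $\mathcal S$, with $Y_\alpha$ PSD and $\gamma_\alpha\ge0$.

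Put $A(\alpha)=\operatorname{diag}(Y_\alpha,\gamma_\alpha)$ and $B(\beta)=\operatorname{diag}(X_{T_{\beta^+}},1)$. By Lemma 1, we have $\operatorname{Tr}(A(\alpha)B(\beta))\le3|U|$ on all of $\mathcal R\times\mathcal C$, and
$$\operatorname{Tr}(A(\alpha)B(\beta))=d(\alpha,\beta)-2\delta\qquad\text{for clean }(\alpha,\beta).\tag{4}$$

Next we rescale the factors, an idea due to Briët et al. (2015). Compress all matrices to the sum of the ranges of the $A(\alpha)$, which has dimension $q\le s+1$. Let $S$ maximize the determinant over the convex hull of the $A(\alpha)$. It is positive definite. Differentiating $\log\det$ at $S$ towards $A(\alpha)$ shows that $\operatorname{Tr}(S^{-1}A(\alpha))\le q$. Since $S$ is a convex combination of the $A(\alpha)$, we also have $\operatorname{Tr}(SB(\beta))\le3|U|$.

Replace $A$ by $S^{-1/2}AS^{-1/2}$ and $B$ by $S^{1/2}BS^{1/2}$. This preserves (4). The Frobenius norm of a PSD matrix is at most its trace, so now
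$$\|A(\alpha)\|\le q,\qquad\|B(\beta)\|\le3|U|.\tag{5}$$

**Step 2: planting the equations.** On each decoy $C_{v,k}$, draw an independent tight pair from $\mu_{\sigma(v)}$. For $(y,z)\in Z$, let $\alpha(y)$ be the union of the plain row $y$ on $E(\Gamma)$ with all decoy rows. Let $\beta(z)$ be the union of the plain column $z$ with all decoy columns. Since $b-1$ is even, $\alpha(y)\in\mathcal R$ and $\beta(z)\in\mathcal C$. They form a clean pair with $d(y,z)$ defects.

Draw $\pi\in\Pi$ uniformly and independently. Let $\omega$ consist of $\pi$, the columns on the decoys of $W_1$, and the rows on the decoys of $W_2$. Define
$$\bar A(y)=\mathbb E[A(\pi\alpha(y))\mid\omega],\qquad\bar B(z)=\mathbb E[B(\pi\beta(z))\mid\omega].$$
Given $\omega$, the row is random only on the decoys of $W_1$, and the column only on the decoys of $W_2$. They are therefore independent, and (4) yields
$$\operatorname{Tr}(\bar A(y)\bar B(z))=d(y,z)-2\delta\qquad\text{for all }(y,z)\in Z.\tag{6}$$

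**Step 3: applying Lemma 5.** Identify $y$ with its list of plain rows on the cells $C_{v,1}$, $v\in W_1$. This list is an element of $\{0,1,2,3\}^m$. Treat $z$ and $W_2$ likewise.

For $v\in W_1$, draw independent uniform indices $t_v\in\{1,\dots,b\}$. Let $\tau\in\Pi$ exchange $C_{v,1}$ with $C_{v,t_v}$, in order, for every such $v$. The permutation $\pi\tau$ is uniform and independent of the decoys. So replacing $\pi$ by $\pi\tau$ does not change the distribution of the function $\bar A$.

After this replacement, fix $\pi$ and the rows on the decoys of $W_2$. The cells of $W_1$ partition the remaining sites of $U_0$. Any choice of rows from the supports on these cells completes a row of $\mathcal R$, because $b$ is odd. Hence $A(\pi\,\cdot)$ is a PSD-valued function on $m$ blocks of $b$ cells.

In $\tau\alpha(y)$, cell $t_v$ of block $v$ carries the prescribed plain row. The other cells carry independent decoy rows, whose columns are shown. This is the experiment of Lemma 5, so (5) gives $\mathbb E\,N(\bar A)^2\le4^mq^2$.

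The same argument for $W_2$, with columns hidden, gives $\mathbb E\,N(\bar B)^2\le4^m(3|U|)^2$. By the Cauchy–Schwarz inequality we can fix an $\omega$ with
$$N(\bar A)N(\bar B)\le4^m\cdot3q|U|.\tag{7}$$

**Step 4: truncation.** Let $P$ and $P'$ attain $N(\bar A)$ and $N(\bar B)$, and put
$$\phi(y,z)=P^{1/2}\,\Xi_y\,\Xi_z^{\top}\,P'^{1/2}.$$
By (6), $\|\phi\|^2=d-2\delta$ on $Z$.

In both tensor products, write each factor as $\xi_a=\xi_0+(\xi_a-\xi_0)$ and expand. This gives $\phi=\sum_{X\subseteq W}\phi_X$, where $X$ is the set of vertices at which the second summand is chosen. The matrix $\phi_X$ depends only on the factors of $Z$ at $X$, and it has rank at most $q$. Since $\|\xi_a-\xi_0\|\le\kappa^{-1}$, its operator norm is at most $\kappa^{-|X|}(\|P\|\|P'\|)^{1/2}$. By (7),
$$\|\phi_X\|\le\kappa^{-|X|}\theta,\qquad\text{where }\theta^2=4^m\cdot3q^2|U|.$$

Let $\phi'$ be the sum of the terms with $|X|\le m/50$. There are $4^m$ sets $X$, and $\kappa^{-m/50}=2^{-9m}$. So at every point of $Z$,
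$$\|\phi'\|\le4^m\theta,\qquad\|\phi-\phi'\|\le4^m2^{-9m}\theta,$$
and therefore
$$\big|\|\phi'\|^2-\|\phi\|^2\big|\le3\cdot16^m2^{-9m}\theta^2 .$$

Every entry of $\phi'$ is a low function. Lemma 6 thus gives $\tilde{\mathbb E}\|\phi'\|^2\ge0$, whereas $\tilde{\mathbb E}\|\phi\|^2=-2\delta$. Consequently
$$2\delta\le\tilde{\mathbb E}\big(\|\phi'\|^2-\|\phi\|^2\big)\le4^m\cdot3\cdot16^m2^{-9m}\theta^2=9q^2|U|\,2^{-m}.$$
Since $q\le s+1$, the theorem follows. □

The proof uses the matrices $X_T$ only for trees of length exactly $L$, and Lemma 1(1) holds on the convex hull of these trees. Taking $\delta=\frac12$ gives the following.

**Corollary 1** *The digraph formed by the arcs of $G(H)$ has $O(m)$ arcs, each of length 0 or 1. The convex hull of its $r$-arborescences of length exactly $L$ has semidefinite extension complexity $2^{\Omega(m)}$.*

## 4 Extension to symmetric weights and degree three

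### 4.1 The tight bound

We now move the asymmetry from the weights to the lengths. The objective is then an ordinary weight function on undirected edges. We also remove parallel edges and large degrees.

**Theorem 2** *There is a constant $c>0$ with the following property. Consider either of two settings:*

*(a) symmetric 0/1 lengths, with the class of all 0/1 arc weights;*

*(b) arbitrary 0/1 arc lengths, with the class of all symmetric 0/1 weights.*

*For every sufficiently large $n$ there is a simple rooted graph with $n$ vertices and maximum degree three, together with lengths and a bound $L$, such that for every $0<\delta\le\frac12$, every formulation with error at most $\frac12-\delta$ has size at least $\sqrt\delta\,2^{cn}-1$. The same instance has a linear formulation with error 0 and size at most $2^{3n/2}$.*

In these instances $\mathrm{OPT}(w)\le n$, so a formulation with approximation ratio $1+1/(4n)$ has error at most $1/4$. This gives:

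**Corollary 2** *Neither setting admits semidefinite formulations with approximation ratio $1+\epsilon$ and size polynomial in $n$ and $1/\epsilon$.*

### 4.2 Proof of Theorem 2

We first transfer Theorem 1 to setting (b). Form $G'(H)$ with the same edges at $r$ as $G(H)$. Replace each edge $\{u,v\}$ of $H$ by three parallel edges, with
$$(l(u\to v),\,l(v\to u))=(1,1),\ (0,1),\ (1,0).$$
Define $w_\alpha$ on the arcs by the same formula as before. Let $w'_\alpha$ give each edge the larger of the weights of its two arcs, so that $w'_\alpha$ is a symmetric 0/1 function. For $(u,v)\in D$, let $T_\beta$ use the edge with $l(u\to v)=z_v$ and $l(v\to u)=1$.

**Lemma 7** *Lemma 1 holds for $G'(H)$ and the weights $w'_\alpha$.*

*Proof* Identity (1) holds for any 0/1 arc lengths. Since $w_\alpha\le w'_\alpha\le1$, the first and third claims follow.

For the second claim, it suffices to show that each arc of $T_\beta$ has $w_\alpha$-weight at least that of its opposite arc. This is clear at $r$. Let $(u,v)\in D$, and put $j=z_u=z_v$ and $f=f_v$. Since $u$ is not a defect and $f_u=0$, we have $y_u=j$. The opposite arc therefore has weight $1-\lfloor(j+1+f)/2\rfloor$, which is 0 unless $j=f=0$. In that case $y_v=0$, because $v$ is not a defect, and the arc of $T_\beta$ has weight 1. □

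The proof of Theorem 1 uses the graph and its weights only through Lemma 1 and the equation $l(T_\beta)=|z|$. Its conclusion therefore also holds for $G'(H)$ with symmetric weights.

Now let $G$ be $G(H)$ in setting (a) and $G'(H)$ in setting (b). Replace every vertex of degree $k$ by a path on $k$ vertices, and attach its $k$ edges to distinct vertices of that path. Give the path edges length 0 and weight 0 in both directions, and place the root on the path of $r$. The resulting graph $G^*$ is simple and has maximum degree three. It has at most $Km$ vertices for an absolute constant $K$. Take $m=\lfloor n/K\rfloor$, and lengthen one path to reach exactly $n$ vertices.

Adding all path edges to a spanning tree of $G$ gives a spanning tree of $G^*$. The old edges keep their directions, so weight and length are unchanged.

Conversely, take a spanning tree of $G^*$ and identify the vertices of each path. Every vertex of $G$ is reachable from $r$ along the resulting arcs, so these arcs contain a spanning arborescence. Its weight and length are no larger, since all values are nonnegative.

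Thus $G$ and $G^*$ have the same optimum for every weight function on $G$. A formulation for $G^*$ therefore restricts to a formulation for $G$ of the same size and no larger error. Since $m=\Theta(n)$ and $|U|=O(n)$, Theorem 1 gives $s+1\ge\sqrt\delta\,2^{cn}$ for an absolute constant $c>0$ and all large $n$.

For the upper bound, $G^*$ has at most $3n/2$ edges and hence at most $2^{3n/2}$ feasible trees. Use one nonnegative variable for each of them, with the variables summing to 1. □

## 5 Conclusion

The cases of CMST treated by Yao and Guo have small linear formulations, and this depends on the symmetry of both weights and lengths. If either may depend on direction, then 0/1 data on graphs of maximum degree three already require semidefinite formulations of size $2^{\Theta(n)}$. Up to the constant in the exponent, no formulation improves on listing the feasible trees.

Our constant $c$ is extremely small, and the argument does not apply to the fully symmetric problem. It also leaves open whether the asymmetric problem has formulations of polynomial size for every fixed approximation ratio above 1.
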